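\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mb}[1]{[\![#1]\!]}
\newcommand{\av}[1]{\langle #1\rangle}

\title{How noise lowers the Hessian trace: a proof with one observable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei and Schwab showed that in a degenerate valley of the loss, stochastic gradient descent (SGD) with noise covariance proportional to the Hessian lowers the Hessian trace on average. The derivations known to us solve for the covariance of the fluctuations across the valley. Here we give a proof that does without this calculation. We subtract from the trace a quadratic form, chosen so that the gradient pushes the difference down and the noise cancels out of it. One Taylor expansion then yields the theorem, remainder included. The same argument covers other noise structures. A toy model shows that at a critical point of the trace the theorem holds only to leading order in the learning rate, which is the sense in which it was originally derived.
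\end{abstract}

\section{Introduction}

An overparameterized network can fit its training data in a continuum of ways, and the optimizer decides which of these solutions is found. Because flatness has long been associated with generalization \citep{hs,keskar}, one would like an elementary account of why SGD moves toward flatter solutions.

\citet{ws} gave such an account for a valley of minima with Hessian-aligned noise. They expand the change of each Hessian eigenvalue, use the fluctuation-dissipation relations of \citet{yaida} to solve for the stationary variance in each non-degenerate direction, expand these variances in the learning rate, and collect a double sum into a square. For label noise, \citet{blanc} and \citet{damian} obtain the drift from the covariance of an Ornstein--Uhlenbeck process. \citet{lwa} obtain it from the limit theorem of \citet{katz}, after inverting a Lyapunov operator to find the second derivatives of the gradient-flow limit map. These three works follow whole trajectories, which is more than the one-step theorem considered here. Brief versions of the variance calculation appear in \citet{ntl} and \citet{nemenman}.

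In this paper, we show that the theorem of Wei and Schwab follows from applying one SGD step to one explicit function. No variance is computed or estimated, and the strength of the noise drops out. The tools are old. Bounding a stationary average through the drift of a test function is standard \citep{gz}, as is adding a correction in the fast variables \citep{kushner}. The closest idea is that of \citet{lwa}, who choose a function on which the \emph{gradient} has no effect and then calculate what the noise does to it. Conserved quantities are used similarly by \citet{kunin} and \citet{ziyin}. We instead choose a function on which the \emph{noise} has no effect at leading order, and the action of the gradient on it has an evident sign. We have not seen this choice in earlier work.

\section{Main Theorem}

We split the parameters as $\theta=(x,y)$, with non-degenerate coordinates $x\in\mathbb R^n$ and degenerate coordinates $y\in\mathbb R^{N-n}$; these are $\bar\theta$ and $\hat\theta$ in \citet{ws}. Their theorem assumes that the loss locally has the form
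\begin{equation}\label{eq:loss}
L(x,y)=L^*+\frac12\sum_{i=1}^n\lambda_i(y)\,x_i^2,\qquad \lambda_i>0 .
\end{equation}
The Hessian at the minimum $(0,y)$ has trace $T(y)=\sum_i\lambda_i(y)$.

Let $g=\nabla L^B(\theta)$ be the gradient on a random mini-batch $B$, with $x$-component $\bar g$ and $y$-component $\hat g$. An SGD step with learning rate $\eta$ sends $\theta$ to $\theta-\eta g$, and $\Delta$ denotes the change of a quantity in this step, so that $\Delta T=T_{t+1}-T_t$. We write $\mb{\cdot}$ for the mini-batch average. Thus $\mb{g}=\nabla L$, and the noise covariance is $C=\mb{gg^{\mathrm T}}-\nabla L\,\nabla L^{\mathrm T}$. The step starts at a given $y=y_t$, where $\lambda_i$, $T$ and their gradients are evaluated unless an argument is shown. The average over $x$ is written $\av{\cdot}$.

\begin{theorem}\label{thm:main}
Suppose that the loss locally has the form \eqref{eq:loss}, that the noise covariance is aligned with the Hessian, and that $x$ is in a stationary state at time $t$. Then, for small $\eta$,
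\begin{equation}\label{eq:main}
\av{\mb{T_{t+1}-T_t}}=-\frac{\eta}{2n}\,\av{|x|^2}\,\Big(|\nabla T|^2+O(\eta)\Big).
\end{equation}
In particular, if $\nabla T\neq0$, then $\av{\mb{T_{t+1}-T_t}}\le0$ for all sufficiently small $\eta$. The mean change is zero if $\nabla L^B=\nabla L$, and its leading term is zero if $\nabla T=0$.
\end{theorem}

This is Theorem 1 of \citet{ws} with the error term displayed. Their statement does not mention the size of $\eta$, but they derive it, and later describe it, as a result to leading order in $\eta$. The qualification cannot be removed: Section \ref{sec:toy} shows that the exact mean change can be positive when $\nabla T=0$.

\subsection{The Assumptions Made}

The three assumptions are those of \citet{ws}. We spell them out, together with the regularity that a Taylor expansion requires.

\subsubsection{Minimal Valley}
The $\lambda_i$ are twice continuously differentiable near $y_t$. The variable $x$ ranges over a compact set $D$ that does not depend on $\eta$, Equation \eqref{eq:loss} holds near $D\times\{y_t\}$, and $g$ is bounded on $D\times\{y_t\}$. The set $D$ need not be small.\footnote{Compactness is automatic if \eqref{eq:loss} and alignment hold for all $x\in\mathbb R^n$ and there are finitely many mini-batches. The noise in coordinate $i\le n$ then has constant variance, so it is bounded by some $b$. For $\eta\lambda_i\le1$, a step takes $|x_i|$ to at most $(1-\eta\lambda_i)|x_i|+\eta b$. Iterating shows that every stationary state lies in $|x_i|\le b/\lambda_i$.} Constants in $O(\cdot)$ depend only on the functions $\lambda_i$, the set $D$ and the bound on $g$.

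\subsubsection{Alignment of Noise and Hessian}
On $D\times\{y_t\}$ we have $C=\kappa H$ with a constant $\kappa\ge0$. Wei and Schwab take $\kappa=\frac1S(1-\frac SM)$ for batch size $S$ and $M$ samples. One may read $H$ as the Hessian at $(x,y)$ or as the Hessian at $(0,y)$. In both cases $H_{ii}=\lambda_i$ for $i\le n$, and the other diagonal entries are $O(|x|^2)$. Since $\nabla L=O(|x|)$, it follows that
\begin{equation}\label{eq:noise}
\mb{g_i^2}=\kappa\lambda_i+O(|x|^2)\quad(i\le n),\qquad \mb{|\hat g|^2}=O(|x|^2).
\end{equation}

\subsubsection{Timescale Separation}
With $y$ held at $y_t$, the update $x\mapsto x-\eta\bar g$ preserves the distribution of $x$. Hence $\av{\mb{\Delta q}}=0$ for any continuous function $q$ of $x$ alone.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The numbers $a_i=\nabla T\cdot\nabla\lambda_i$ have mean $a=|\nabla T|^2/n$. With all coefficients fixed at $y_t$, define
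\[
q(x)=\sum_{i=1}^n\frac{a_i-a}{4\lambda_i}\,x_i^2,\qquad V(x,y)=T(y)-q(x).
\]
By \eqref{eq:loss} and \eqref{eq:noise}, respectively,
\begin{align}
\nabla V\cdot\nabla L&=\tfrac12\sum_i a_ix_i^2-\tfrac12\sum_i(a_i-a)x_i^2=\tfrac a2|x|^2,\label{eq:grad}\\
\mb{q(\bar g)}&=\tfrac\kappa4\sum_i(a_i-a)+O(|x|^2)=O(|x|^2).\label{eq:cancel}
\end{align}
Taylor's formula gives $\Delta V=-\eta\,\nabla V\cdot g-\eta^2q(\bar g)+O(\eta^2|\hat g|^2)$. Its mini-batch average, by \eqref{eq:noise}--\eqref{eq:cancel}, is
\begin{equation}\label{eq:point}
\mb{\Delta V}=-\tfrac\eta2\,|x|^2\big(a+O(\eta)\big).
\end{equation}
Averaging over $x$ proves \eqref{eq:main}, because $\Delta V=\Delta T-\Delta q$ and $\av{\mb{\Delta q}}=0$.

If $\nabla L^B=\nabla L$, the update $x_i\mapsto(1-\eta\lambda_i)x_i$ is a strict contraction for small $\eta$. Its only stationary state is $x=0$, so \eqref{eq:main} vanishes.
\end{proof}

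Notice that \eqref{eq:point} holds at every $x$. Stationarity is used for the single observable $q$, and when $n=1$ we have $q=0$ and \eqref{eq:main} needs no stationarity at all.

The size of the fluctuations matters only if one also wants the rate that appears at the end of the original proof.

\begin{corollary}[Rate of Decrease]\label{cor:rate}
Under the assumptions of Theorem \ref{thm:main},
\[
\av{\mb{T_{t+1}-T_t}}=-\frac{\kappa\eta^2}{4}\Big(|\nabla T|^2+O(\eta)\Big).
\]
\end{corollary}

\begin{proof}
For $p(x)=\sum_ix_i^2/\lambda_i$, Equation \eqref{eq:noise} gives $\mb{\Delta p}=-2\eta|x|^2+\eta^2\big(n\kappa+O(|x|^2)\big)$. This averages to zero, so $\av{|x|^2}=\frac12n\kappa\eta\,(1+O(\eta))$. Substitute into \eqref{eq:main}.
\end{proof}

\section{Other Noise Structures}

The cancellation in \eqref{eq:cancel} comes from subtracting the mean of the $a_i$. Subtracting a weighted mean gives Theorem 2 of \citet{ws}, here for bounded noise. Let $F(y)=f(\lambda_1(y),\dots,\lambda_n(y))$ with $f$ twice continuously differentiable. Suppose that the weights $w_i=\partial f/\partial\lambda_i$ at $y_t$ are non-negative, with sum $W>0$. Constants may now depend on $f$ as well.

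\begin{theorem}\label{thm:general}
Keep the valley and stationarity assumptions. Let $g$ be $\nabla L$ plus mean-zero noise that acts only on $x$ and has variances $C_{ii}=\kappa\lambda_iw_i$. Then, for small $\eta$,
\[
\av{\mb{F_{t+1}-F_t}}=-\frac{\eta}{2W}\,\av{|x|^2}\,\Big(|\nabla F|^2+O(\eta)\Big).
\]
\end{theorem}

\begin{proof}
Repeat the proof of Theorem \ref{thm:main} with $V=F-q$, $a_i=\nabla F\cdot\nabla\lambda_i$ and $a=\sum_iw_ia_i/W=|\nabla F|^2/W$. Equation \eqref{eq:grad} is unchanged, and the sum in \eqref{eq:cancel} becomes $\sum_iw_i(a_i-a)=0$.
\end{proof}

\begin{corollary}[Isotropic Noise]
If the noise in Theorem \ref{thm:general} has $C_{ii}=c>0$ for all $i\le n$, then $\mathrm{Det}=\prod_i\lambda_i$ decreases on average for small $\eta$, provided $\nabla\mathrm{Det}\ne0$.
\end{corollary}

\begin{proof}
For $f=\prod_i\lambda_i$ we have $\lambda_iw_i=\mathrm{Det}(y_t)$ for every $i$, so take $\kappa=c/\mathrm{Det}(y_t)$. Since $c>0$, the stationary state is not concentrated at $x=0$.
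\end{proof}

\section{Extended Analysis}

Nothing in this section is needed for the proofs above.

\subsection{A Toy Model at a Critical Point of the Trace}\label{sec:toy}

\citet{damian} found that at a finite learning rate the regularizer is proportional to $-\sum_i\log(1-\eta\lambda_i/2)$, whose critical points need not be those of $T$. This suggests starting SGD at a minimum of $T$.

\begin{proposition}
For either reading of $H$, there is a model satisfying the assumptions of Theorem \ref{thm:main} in which $\nabla T=0$ and $\av{\mb{T_{t+1}-T_t}}>0$ for every $0<\eta\le\frac12$.
\end{proposition}

\begin{proof}
Take $n=2$, $N=3$, $y_t=0$, $\lambda_1=1+y+y^2$ and $\lambda_2=2-y+\frac12y^2$, so that $T=3+\frac32y^2$. Use batch size one and four samples $s\in\{\pm1\}^2$, with $\kappa=\frac34$ and losses
\[
L^s=L+\sqrt\kappa\,\sum_{i=1}^2 s_ix_i\,\frac{\lambda_i(y)}{\sqrt{\lambda_i(0)}} .
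\]
At $y=0$ the gradient noise is $\sqrt\kappa\,(s_1u_1+s_2u_2)$, where $u_1=(1,0,x_1)^{\mathrm T}$ and $u_2=(0,2,-x_2)^{\mathrm T}/\sqrt2$. Therefore
\[
C=\kappa\begin{pmatrix}1&0&x_1\\0&2&-x_2\\x_1&-x_2&x_1^2+\frac12x_2^2\end{pmatrix}=\kappa\,\nabla^2L(x,0).
\]
For the other reading, replace $\lambda_i(y)$ by $\lambda_i(0)$ in the noise term, which gives $C=\kappa\,\mathrm{diag}(1,2,0)$.

In both cases the update of $x$ is $x_i\mapsto(1-\eta\lambda_i)x_i-\eta\sqrt{\kappa\lambda_i}\,s_i$. A stationary state is the law of $x_i=-\eta\sqrt{\kappa\lambda_i}\sum_{k\ge0}(1-\eta\lambda_i)^ks_{i,k}$ with independent uniform signs $s_{i,k}$. It satisfies $|x_i|\le1$ and $\av{x_i^2}=\kappa\eta/(2-\eta\lambda_i)$. As $\lambda_1\ne\lambda_2$, we have $\av{\mb{y_{t+1}}}=-\frac\eta2\av{x_1^2-x_2^2}\ne0$. Hence $\av{\mb{\Delta T}}=\frac32\av{\mb{y_{t+1}^2}}>0$.
\end{proof}

\subsection{Cubic Corrections to the Valley}

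The original proof treats the local approximation \eqref{eq:loss} as exact, and so far we have done the same. The argument also tolerates an error in it.

\begin{proposition}
Add to \eqref{eq:loss} a fixed smooth function $E(x,y)$ that is $O(|x|^3)$ uniformly for $y$ near $y_t$. Keep the other assumptions, and suppose that $|x|\le r$ on $D$. Then, for small $\eta$ and $r$, and with constants that also depend on $E$,
\[
\av{\mb{T_{t+1}-T_t}}=-\frac{\kappa\eta^2}{4}\Big(|\nabla T|^2+O(\eta+r)\Big).
\]
\end{proposition}

\begin{proof}
We have $\nabla_xE=O(|x|^2)$, $\nabla_x^2E=O(|x|)$, and $\nabla_yE,\ \nabla_y^2E=O(|x|^3)$. So $T$ is unchanged, $\nabla V\cdot\nabla L$ and $\nabla p\cdot\nabla L$ change by $O(r|x|^2)$, and \eqref{eq:noise} changes only by a term $O(\kappa r)$ in $\mb{g_i^2}$. The two expansions become
\begin{align*}
\mb{\Delta V}&=-\tfrac\eta2|x|^2\big(a+O(\eta+r)\big)+O(\kappa\eta^2r),\\
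\mb{\Delta p}&=-2\eta|x|^2\big(1+O(\eta+r)\big)+n\kappa\eta^2\big(1+O(r)\big).
\end{align*}
The second gives $\av{|x|^2}=\frac12n\kappa\eta\,(1+O(\eta+r))$. Insert this into the average of the first.
\end{proof}

\section{Conclusion}

We proved the trace-decrease theorem of Wei and Schwab by following one observable for one step. The observable differs from the trace by a quadratic form whose mean change is zero in the stationary state. Aligned noise cancels out of it because the deviations of $n$ numbers from their mean sum to zero, and the gradient lowers it because that mean is $|\nabla T|^2/n\ge0$.

\end{document}
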